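# The Noise Floor and the Sample Complexity of Feature Selection from Hidden Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study feature selection from samples $(x_i,y_i)$ in which the labels follow a single-index model in hidden Gaussian factors and the data are an unknown, noisy linear mixture of these factors. Genzel and Kutyniok bounded the error of convex loss minimization in this setting by $(w^2/m)^{1/4}+\varepsilon$. Here $w$ is a Gaussian mean width, and for sign labels $\varepsilon$ is of order $\sqrt{\sigma_0}$, where $\sigma_0^{-2}$ is the signal-to-noise ratio. We show that the best possible noise term is exactly $\sigma_0/2$. For a large class of non-linearities, we further show that accuracy $r>\sigma_0/2$ requires, and is achieved with, a number of samples of order
$$\frac{w^2}{(r-\sigma_0/2)^2\,H(r)^2},$$
where $H$ is the Hellinger modulus of the non-linearity. No logarithmic factor is lost. The exponent $1/4$ thereby improves to $1/3$ for sign labels, even with random bit flips, and to $1/2$ for noiseless strictly monotone observations. The estimator solves a sequence of Lasso problems with learned labels and knows neither the mixture nor the non-linearity.

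**Key words.** Feature selection, Gaussian mean width, generalized Lasso, Hellinger modulus, hidden factors, minimax lower bounds, single-index models.

## 1. Introduction

### 1.1 Motivation: Noisy Data and Hidden Signal Variables

A patient's health status may depend on the concentrations of a few proteins, while a mass spectrometer only records a noisy superposition of peaks. Genzel and Kutyniok [14] model this situation by
$$y_i=f(\langle s_i,z_0\rangle),\qquad x_i=D^{\mathsf T}s_i+N^{\mathsf T}s_i',\qquad i=1,\dots,m.$$
The *signal variables* $s_i\in\mathbb R^p$ and the *noise variables* $s_i'\in\mathbb R^q$ are hidden. The dictionaries $D,N$ and the possibly random *link* $f$ are unknown. From the pairs $(x_i,y_i)\in\mathbb R^d\times\mathbb R$, one seeks a *feature vector* $\hat\beta$ such that $D\hat\beta$ is nearly parallel to $z_0$.

Suppose that $z_0=D\beta_0$ for some $\beta_0$ in a known convex set $K$, and put $\sigma_0=\|N\beta_0\|$. The main result of [14], Theorem 2.9, states that convex loss minimization achieves
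$$\|D\hat\beta-\lambda_0z_0\|\lesssim (w^2/m)^{1/4}+\varepsilon.\tag{1.1}$$
Here $\lambda_0$ is a scalar, $w$ is the mean width of the image of $K$ under both dictionaries, and $\varepsilon$ measures the effect of the data noise on the labels. For $f=\operatorname{sign}$, the term $\varepsilon$ is of order $\sqrt{\sigma_0}$. Thus (1.1) guarantees accuracy $r$ when $\sigma_0\lesssim r^2$ and $m\gtrsim w^2/r^4$. This leaves three questions:

- **(Q1)** *Which accuracies are attainable at a given noise level?*
- **(Q2)** *How many samples does an attainable accuracy cost, and how does this depend on the link?*
- **(Q3)** *Can the optimal sample size be reached without knowing the link?*

### 1.2 Key Concepts: Noise Floor and Relabeling

Consider two features $x_1=g+\sigma\nu_1$ and $x_2=g+\sigma\nu_2$, where $g$ determines the label. One of the independent Gaussians $\nu_1,\nu_2$ is noise, and the other is an irrelevant signal variable. The data cannot reveal which is which. Every combination $\beta_1x_1+\beta_2x_2$ with $\beta_1+\beta_2=1$ puts weight at least $\sigma/2$ on one of them, so an error of $\sigma/2$ is unavoidable. We will see that no dictionary is worse than this example.

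To approach this floor quickly, we change the labels. Suppose a rough feature vector is available, and let $t$ be the resulting linear score. The correlation of any function $\psi(t,y)$ with the hidden factors is a combination of two directions: that of the score and that of $z_0$. Adding artificial Gaussian noise to the score lets us measure the first contribution and subtract it. It also lets us learn a good $\psi$. The new label points towards $z_0$ and can be much less noisy than $y$. We feed it to the Lasso and repeat.

### 1.3 A First Look at the Main Result

We measure the error by $\tan\angle(D\hat\beta,z_0)$. Let $m^*(r,\sigma,W)$ be the smallest sample size at which some estimator achieves error at most $r$, with probability $0.99$, in all models with a given link $f$, $\sigma_0\le\sigma$ and $w\le W$. The estimator may know $f$ and $K$, but not the dictionaries.

**Theorem 1.1.** *Let $y_i=\operatorname{sign}(\langle s_i,z_0\rangle)$, with each label flipped independently with a fixed probability in $[0,1/2)$. For all sufficiently small $r$ and all $W\ge4$,*
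$$m^*(r,\sigma,W)\asymp\frac{W^2}{r\,(r-\sigma/2)^2}\quad\text{if }\sigma<2r,\qquad m^*(r,\sigma,W)=\infty\quad\text{if }\sigma\ge2r.$$
*The constants depend only on the flip probability. The upper bound is attained by an estimator that uses only the samples, $K$ and $r$.*

### 1.4 Contributions and Related Work

Theorem 2.2 gives an upper bound, with numerical constants, for every link for which (1.1) is informative. Theorem 2.3 gives a lower bound for the same links, and Corollary 3.1 identifies a large class on which the two agree. Theorem 2.4 shows that the ordinary Lasso also reaches the floor $\sigma_0/2$, at every signal-to-noise ratio.

The bound (1.1) builds on work of Brillinger [3], Plan and Vershynin [19], and Genzel [12]. Its closest successor is the mismatch principle of Genzel and Kutyniok [15], extended to sub-exponential data in [13]. For the square loss, it yields an error of order $(w^2/m)^{1/4}+\sigma_0$. Linear dependence on $\sigma_0$ is therefore known, with an unspecified constant. The hinge loss is treated in [16], and uniform recovery in [1]. For a general set of width $w$, these works do not improve the exponent $1/4$.

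Faster rates are known for quantized measurements with a known quantizer and an isotropic design. The exponent $1/3$ is attained up to logarithms by Chinot, Kuchelmeister, Löffler and van de Geer [6] and by Chen and Yuan [5]. Chen, Mazumdar and Yuan [4] prove a nearly matching lower bound for uniform recovery of approximately sparse vectors. Hellinger moduli go back to Le Cam and to Donoho and Liu [10]. Their attainability has recently been studied for location estimation [8] and linear regression [7].

To our knowledge, three things are new here: the exact floor, the growth of the sample size near it, and the matching dependence on a general unknown link when the dictionary is unknown too.

Several ingredients are borrowed. Injecting Gaussian noise of decreasing variance, and initializing from thresholded labels, appear in the work of Zarifis, Wang, Diakonikolas and Diakonikolas [21] on known monotone links. Our way of learning $\psi$ is a form of Vincent's denoising score matching [20]; Feng, Kao, Xu and Samworth [11] use score matching to learn a regression loss. The quantity $J_\infty$ below is a rescaled version of the smoothed Fisher information of Gupta, Lee, Price and Valiant [17]. Deriving exact leading constants from first-order optimality is familiar from sharp oracle inequalities [2].

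### 1.5 Outline and Notation

Section 2 presents the model, the estimator and the main results. Section 3 derives explicit rates, Section 4 discusses what remains open, and Section 5 contains the proofs.

- The letters $c,C$ denote positive numerical constants that may change between occurrences. "With high probability" means with probability at least $0.99$.
- We write $\|\cdot\|$ for the Euclidean norm of a vector and the $L^2$-norm of a random variable.
- The angle between the lines spanned by $v$ and $v'$ is $\angle(v,v')\in[0,\pi/2]$. It equals $\pi/2$ if either vector is zero.
- The mean width of a set $T$ is $w(T)=\mathbb E\sup_{v\in T}\langle G,v\rangle$, with $G$ standard Gaussian.
- The density of $\mathcal N(0,\theta^2)$ is $\varphi_\theta$, the projection onto a subspace $E$ is $P_E$, and $[a]_k$ is the number $a$ clipped to $[-k,k]$.

## 2. General Framework and Optimal Guarantees

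### 2.1 Model Assumptions

- **(M1)** The vectors $u_i=(s_i,s_i')$ are independent standard Gaussians in $\mathbb R^{p+q}$, and $x_i=\tilde D^{\mathsf T}u_i$ with a fixed matrix $\tilde D=\begin{bmatrix}D\\N\end{bmatrix}$.
- **(M2)** We have $y_i=f(\langle s_i,z_0\rangle)\in\mathbb R$ with $\|z_0\|=1$. Each sample uses an independent copy of $f$. The law of $f(a)$ is denoted by $Q_a$.
- **(M3)** The set $K\subset\mathbb R^d$ is compact and convex, $0\in K$, and $z_0\in DK$.

As in [14], let $\beta_0$ minimize $\|N\beta\|$ among all $\beta\in K$ with $D\beta=z_0$. Put
$$\sigma_0=\|N\beta_0\|,\qquad L=\tilde DK,\qquad w=w(L),\qquad e=(z_0,0),\qquad v_0=\tilde D\beta_0.$$
Then $\|v_0-e\|=\sigma_0$ and $w\ge(2\pi)^{-1/2}$. The constraint set of [14, Thm. 2.9] is $\mu K$ in our normalization, where $\mu$ is the scaling parameter of that paper. Signal variables with covariance $\Sigma$ are covered by passing to $\sqrt\Sigma D$ and $\sqrt\Sigma z_0$.

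### 2.2 Parameters of the Link

For $g\sim\mathcal N(0,1)$ and $y=f(g)$, define
$$\gamma_\tau=\mathbb E[g\mathbf 1_{y\le\tau}],\qquad \gamma=\sup_\tau|\gamma_\tau|.$$
Our only standing assumption on the link is $\gamma>0$, which means that $\mathbb E[g\mid y]$ does not vanish identically.

This holds whenever (1.1) is informative. Indeed, [14] defines $\mu$ by $\mathbb E[\mathcal L'(\mu g,y)g]=0$ for a strictly convex loss $\mathcal L$, and $\lambda_0$ is a multiple of $\mu$. If $\mu\ne0$ and $\mathbb E[g\mid y]=0$, then
$$\mathbb E[\mathcal L'(\mu g,y)\mu g\mid y]=\mathbb E[(\mathcal L'(\mu g,y)-\mathcal L'(0,y))\mu g\mid y]>0,$$
a contradiction.

Let $d_H(P,Q)^2=\int(\sqrt{dP}-\sqrt{dQ})^2$. Let $\mathcal S_k$ be the class of functions that are constant on each part of a partition of $\mathbb R$ into at most $k$ intervals.

**Definition 2.1.** For $\theta\in(0,\pi/2]$, let $t,h$ be independent standard Gaussians, $g=t\cos\theta+h\sin\theta$ and $y=f(g)$. The *Hellinger modulus* and the *explained variance* are
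$$H(\theta)^2=\mathbb E\,d_H(Q_t,Q_g)^2,\qquad J_k(\theta)=\sup_\chi\mathbb E\big[2h\chi(t,y)-\chi(t,y)^2\big].$$
The supremum runs over square-integrable $\chi$ with $\chi(\tau,\cdot)\in\mathcal S_k$ for all $\tau$. Without this restriction, it equals $J_\infty(\theta)=\|\mathbb E[h\mid t,y]\|^2$.

Thus $J_k(\theta)$ measures how much a label reveals about the part of $g$ missed by a score at angle $\theta$. Since $\mathbb E[h\mathbf 1_{y\le\tau}]=\gamma_\tau\sin\theta$, we have for $k\ge2$
$$\gamma^2\sin^2\theta\le J_k(\theta)\le J_\infty(\theta)\le1.\tag{2.1}$$
For a target accuracy $r$, we fix
$$k=\lceil r^{-1/8}\rceil,\qquad \underline J(r)=\inf_{r\le\theta\le1}J_k(\theta).$$

### 2.3 The Relabeled Lasso

We take $K$ to be symmetric. Otherwise, replace it by $K-K$, which doubles $w$ and does not increase $\sigma_0$.

*Initialization.* Using $n=\lfloor m/2\rfloor$ samples, solve
$$\max_{\tau\in\mathbb R,\ \beta\in K}\ \frac1n\sum_i\mathbf 1_{y_i\le\tau}\langle x_i,\beta\rangle\quad\text{subject to}\quad\frac1n\sum_i\langle x_i,\beta\rangle^2\le\frac14.\tag{2.2}$$

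*Refinement of $\beta$ at scale $\theta$.* Each of the following four steps uses a fresh batch of samples of a common size $n$.

- **(E1)** Divide $\beta$ by $(\frac1n\sum_i\langle x_i,\beta\rangle^2)^{1/2}$. For each subsequent sample, draw an independent $\xi\sim\mathcal N(0,1)$ and put
$$\ell=\langle x,\beta\rangle,\qquad t=\ell+\theta\xi,\qquad\zeta=\theta\ell-\xi.$$
- **(E2)** For $\tau\in\mathbb R$, let $\psi(\tau,\cdot)$ minimize
$$\sum_i\varphi_\theta(\tau-\ell_i)\Big(\big[\theta\ell_i-(\tau-\ell_i)/\theta\big]_k-\chi(y_i)\Big)^2$$
over $\chi\in\mathcal S_k$ with $|\chi|\le k$. This is a regression of $\zeta$ on $(t,y)$.
- **(E3)** Compute the sample means $\hat b_\zeta$ of $\zeta\psi(t,y)$ and $\hat b_\xi$ of $\xi\psi(t,y)$.
- **(E4)** Return a solution of
$$\min_{\beta'\in K}\sum_i(Y_i-\langle x_i,\beta'\rangle)^2,\qquad Y_i=\frac{\theta\psi(t_i,y_i)-\hat b_\xi t_i}{2\hat b_\zeta}.$$

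Ties are broken by a fixed measurable rule, and the output is $0$ if a denominator vanishes.

Let $\theta_j=2^{-j}/16$, and let $j_*$ be the largest index with $\theta_{j_*}\ge100r$. The *relabeled Lasso* starts from (2.2) and refines successively at the scales $\theta_0,\dots,\theta_{j_*}$, with batch sizes $n_j=\lfloor 2^{-(j_*-j)/2}m/30\rfloor$. It uses at most $m$ samples in total. Problem (2.2) reduces to at most $m$ convex programs. The function $\psi(\tau,\cdot)$ is needed only at the sampled values of $t$, where it is found by dynamic programming.

### 2.4 Main Results

**Theorem 2.2.** *Assume (M1)–(M3), and let $\sigma_0/2<r\le\min\{c,\gamma\}$. If*
$$m\ge C\,\frac{w^2}{(r-\sigma_0/2)^2\,\underline J(r)},\tag{2.3}$$
*then the relabeled Lasso satisfies $\tan\angle(D\hat\beta,z_0)\le r$ with high probability.*

The conclusion says that $\|\lambda^{-1}D\hat\beta-z_0\|\le r$ for $\lambda=\langle D\hat\beta,z_0\rangle$. Let us compare it with (1.1).

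- *Noise level.* The term $\varepsilon$ is replaced by $\sigma_0/2$, with no further factor and no dependence on the link.
- *Sample count.* By (2.1), $\underline J(r)\ge\gamma^2r^2/2$. Every admissible link therefore attains at least the exponent $1/4$. Section 3 shows that many links do better.
- *Assumptions.* The labels need not have any moments, and no loss has to be matched to the link.

The next result shows that both conditions of Theorem 2.2 have the right form.

**Theorem 2.3.** *Let $0<r\le\min\{c,\gamma\}$, $W\ge4$ and $\sigma\ge0$. If $\sigma\ge2r$, then $m^*(r,\sigma,W)=\infty$. Otherwise,*
$$m^*(r,\sigma,W)\ge c\,\frac{W^2}{(r-\sigma/2)^2\,H(r)^2}.$$
*Both statements remain true for estimators that also know the distribution of $x$.*

### 2.5 An Extension to Arbitrary Signal-to-Noise Ratios

Theorem 2.2 concerns small errors, but the floor has the same value at every noise level. For $y=f(g)$, put $\mu=\mathbb E[yg]$, $\rho=\|y-\mu g\|$ and $\eta=\|(y-\mu g)g\|$.

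**Theorem 2.4.** *Assume (M1)–(M3), $\mu\ne0$ and $\Lambda:=\max\{1,\rho/|\mu|,\eta/|\mu|\}<\infty$. If $m\ge C(1+\sigma_0)^6\Lambda^2w^2$, then with high probability every minimizer $\hat\beta$ of $\sum_i(y_i-\langle x_i,\beta\rangle)^2$ over $\mu K$ satisfies*
$$\tan^2\angle(D\hat\beta,z_0)\le\frac{\sigma_0^2}4+C(1+\sigma_0)^5\Lambda\frac w{\sqrt m}.$$
*Conversely, for every link, every $\sigma>0$ and every $m$, each estimator that does not know the dictionaries has error at least $\sigma/2$, with probability at least $1/2$, in some model with $d=2$ and $\sigma_0=\sigma$.*

This is the estimator of [14] with the square loss. For fixed $\sigma_0>0$, its error exceeds the floor by only $O(w/\sqrt m)$.

## 3. Consequences and Applications

### 3.1 Matching Bounds and Explicit Rates

Call a link *regular* if there is $\lambda>1$ with $H(\lambda\theta)\ge3H(\theta)$ for all small $\theta$. This holds whenever $H(\theta)^2\asymp\theta^\alpha$ with $\alpha>0$. Call it *ordered* if, in Definition 2.1, $\mathbb E[h\mid t,y]$ is monotone in $y$ for all $t$ and $\theta$. This holds when $(Q_a)$ has a monotone likelihood ratio.

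**Corollary 3.1.** *Let $\gamma>0$, and suppose that $\underline J(r)\ge c_fH(r)^2$ for some $c_f>0$ and all small $r$. Then, for all small $r$, all $\sigma<2r$ and all $W\ge4$,*
$$m^*(r,\sigma,W)\asymp\frac{W^2}{(r-\sigma/2)^2\,H(r)^2},$$
*with constants depending only on $f$. The hypothesis on $\underline J$ holds for every regular link that is ordered or has finite range.*

In each example below, $\underline J(r)\gtrsim r^\alpha\gtrsim H(r)^2$, so the corollary applies. Theorem 2.2 then achieves the accuracy
$$r=\frac{\sigma_0}2+C_f\Big(\frac{w^2}m\Big)^{1/(2+\alpha)}$$
whenever this number is sufficiently small.

**Example 3.2.**

1. *Logistic labels, or linear labels with Gaussian noise ($\alpha=2$).* Here $d_H(Q_a,Q_{a'})\lesssim|a-a'|$, and (2.1) bounds $\underline J$ from below.
2. *Sign labels with flip probability $p_0<1/2$ ($\alpha=1$).* Since $\mathbb P(tg<0)=\theta/\pi$, we have $H(\theta)^2=\frac{2\theta}\pi(\sqrt{1-p_0}-\sqrt{p_0})^2$. The link is regular and has finite range. This gives Theorem 1.1.
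3. *Deterministic, strictly increasing $f$ ($\alpha=0$).* We have $H^2\le2$. The identity $\operatorname{sign}(y-f(t\cos\theta))=\operatorname{sign}h$ gives $J_2\ge2/\pi$.
4. *Linear labels with Gamma noise $\nu$ of shape $\alpha\in(0,2)$.* Splitting the Hellinger integral at distance $2|a-a'|$ from the endpoint gives $d_H(Q_a,Q_{a'})^2\lesssim|a-a'|^\alpha$. The event $A=\{y\le t\cos\theta\}=\{\nu\le-h\sin\theta\}$ satisfies $\mathbb P(A)\lesssim\theta^\alpha\lesssim|\mathbb E[h\mathbf 1_A]|$. Hence $J_2(\theta)\gtrsim\theta^\alpha$.

Every exponent between $1/4$ and $1/2$ is therefore optimal for some link.

### 3.2 Sparse Feature Extraction from Mass Spectra

Let $K$ be the $\ell^1$-ball of radius $R$, and let the features have unit variance. Then $w^2\le2R^2\log(2d)$. For sign labels, the bound of [14, Cor. 3.3] reaches accuracy $r$ when $\sigma_0\lesssim r^2$ and $m\gtrsim R^2\log(2d)/r^4$. Theorem 2.2 requires only
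$$\sigma_0<2r\qquad\text{and}\qquad m\gtrsim\frac{R^2\log(2d)}{r\,(r-\sigma_0/2)^2}.$$
The required signal-to-noise ratio drops from order $r^{-4}$ to $1/(4r^2)$. Away from the floor, the sample size drops by a factor of order $1/r$.

## 4. Conclusion and Outlook

The answer to (Q1) is the floor $\sigma_0/2$. In particular, the signal-to-noise ratio of the optimal representation is the right worst-case noise parameter whatever the link, a point left open in [14, Sec. 4]. Corollary 3.1 answers (Q2) and (Q3) for the links it covers. Some issues remain:

- *Other links.* Our bounds need not match when $\underline J$ is much smaller than $H^2$, as can happen for rapidly oscillating links.
- *Individual sets.* Optimality holds in the worst case over sets of given width. Particular sets and signals admit faster rates.
- *Other losses and data.* We do not sharpen (1.1) for each individual loss. We also do not treat non-Gaussian factors or the adversarial labels of [14, Thm. 2.11].

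## 5. Proofs

Besides symmetrization and the inequalities of Bernstein and Lévy, we use two facts about Gaussian matrices.

- **(F1)** [18] If $T$ is bounded and symmetric and $\hat\Sigma=\frac1n\sum_{i\le n}u_iu_i^{\mathsf T}$, then $\mathbb E\sup_{v\in T}\big|\langle\hat\Sigma v,v\rangle^{1/2}-\|v\|\big|\le Cw(T)/\sqrt n$.
- **(F2)** [9] The smallest singular value of a standard Gaussian $j\times n$ matrix, $j\le n$, is at least $\sqrt n-\sqrt j-a$ with probability at least $1-\exp(-a^2/2)$.

### 5.1 Proof of Theorem 2.4

The first lemma contains the geometry behind the floor.

**Lemma 5.1.** *Let $a\in[1/4,1]$ and $A,B\ge0$. Suppose that $\hat v=(\hat z,\hat z')\in\mathbb R^{p+q}$ satisfies*
$$\langle\hat v-ae,\hat v-v\rangle\le A+B\big(\|\hat v-ae\|+\|\hat v-v\|\big)\quad\text{for all }v=\lambda v_0,\ \lambda\in[0,a].\tag{5.1}$$
*Put $S=A+B^2+B\sigma_0$. Then $\|\hat v-ae\|\le\sigma_0+3\sqrt S$. If $(1+\sigma_0^2)S\le c$, then also*
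$$\tan^2\angle(\hat z,z_0)\le\sigma_0^2/4+C(1+\sigma_0^2)^2S.$$

*Proof.* Let $R=\|\hat v-ae\|$. The choice $\lambda=a$ gives $R^2-R\sigma_0\le A+B(2R+\sigma_0)$. Hence
$$R\le\sigma_0+2B+\sqrt{A+B\sigma_0}\le\sigma_0+3\sqrt S.$$
Consequently, the right-hand side of (5.1) is at most $13S$ whenever $\|v-ae\|\le R+\sigma_0$. Both remaining choices of $v$ have this property.

Write $\hat z=\hat az_0+z_\perp$ with $z_\perp\perp z_0$. For $\lambda=a/(1+\sigma_0^2)$, we have $\|v-ae\|^2=a^2-a^2/(1+\sigma_0^2)$. Since $R^2\ge a^2-2a\hat a$,
$$26S\ge2\langle\hat v-ae,\hat v-v\rangle\ge R^2-\|v-ae\|^2\ge\frac{a^2}{1+\sigma_0^2}-2a\hat a.$$
For small $c$, it follows that $\hat a\ge a/(4(1+\sigma_0^2))$.

Finally, take $\lambda=\min\{\hat a,a\}$. Then $(\hat a-a)(\hat a-\lambda)\ge0$, so
$$13S\ge\|z_\perp\|^2+\|\hat z'\|^2-\lambda\langle\hat z',N\beta_0\rangle\ge\|z_\perp\|^2-\hat a^2\sigma_0^2/4.$$
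Divide by $\hat a^2$. ∎

**Lemma 5.2.** *Let $(u_i,Y_i)_{i\le n}$ be independent copies of $(u,Y)$, with $u$ standard Gaussian. Put $v^*=\mathbb E[Yu]$ and $\nu=Y-\langle u,v^*\rangle$. Suppose that $\|v^*-ae\|\le1$ for some $a\in[1/4,1]$, and that $(\nu,P_Eu)$ is independent of $P_{E^\perp}u$ for a subspace $E$. Then, with probability at least $1-\delta$, every minimizer $\hat v$ of $\sum_i(Y_i-\langle u_i,v\rangle)^2$ over $L$ satisfies (5.1) with*
$$B=\|v^*-ae\|+C\,\frac{w+(\mathbb E[\nu^2\|P_Eu\|^2])^{1/2}}{\delta\sqrt n},\qquad A=C\,\frac{\|\nu\|w}{\delta\sqrt n}+B^2.$$

*Proof.* Let $X=\frac1n\sum_i\nu_iu_i$. For $v\in L$, put $v_1=\hat v-v^*$ and $v_2=\hat v-v$. First-order optimality gives $\langle\hat\Sigma v_1,v_2\rangle\le\langle X,v_2\rangle$.

Both $v_1\pm v_2$ lie in $T=2(L-L)+[-v^*,v^*]$, and $w(T)\le Cw$. Let $Z$ be the supremum in (F1). Polarization gives
$$|\langle(\hat\Sigma-I)v_1,v_2\rangle|\le Z(\|v_1\|+\|v_2\|)+Z^2.$$
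Conditioning on the $\nu_i$ shows that
$$\mathbb E\sup_{v'\in L-L}\langle P_{E^\perp}X,v'\rangle\le2\|\nu\|w/\sqrt n.$$
Since $\mathbb E[\nu u]=0$, we also have $\mathbb E\|P_EX\|^2=\mathbb E[\nu^2\|P_Eu\|^2]/n$. Apply Markov's inequality to $Z$, to the last supremum and to $\|P_EX\|$. Substituting $v_1=(\hat v-ae)-(v^*-ae)$ gives the claim. ∎

*Proof of Theorem 2.4.* Apply Lemma 5.2 with $Y=y/\mu$, $v^*=e$, $a=1$, $E=\mathbb Re$ and $\delta=0.01$. This gives $S\le C(1+\sigma_0)\Lambda w/\sqrt m$, and Lemma 5.1 yields the upper bound.

For the converse, use the two features of Section 1.2, with $K$ the $\ell^1$-unit ball. In model $j\in\{1,2\}$, declare $\nu_j$ to be noise and $(g,\nu_{3-j})$ to be the signal variables. Then $z_0=(1,0)$, $\sigma_0=\sigma$ and $D\beta=(\beta_1+\beta_2,\sigma\beta_{3-j})$. The samples have the same law in both models, and every $\beta$ has error at least $\sigma/2$ in one of them. ∎

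### 5.2 Proof of Theorem 2.2

Write $\Delta=r-\sigma_0/2$ and $J=\underline J(r)$. Since $r\le\gamma$, inequality (2.1) gives $r^4/2\le J\le1$. As $K$ is symmetric, we may at any time replace $(z_0,\beta_0,f)$ by $(-z_0,-\beta_0,f(-\,\cdot))$. This *sign change* affects neither the data nor any of the parameters.

**Lemma 5.3.** *If $\sigma_0\le c$ and $n\ge Cw^2/\gamma^2$, then with probability at least $0.995$, every solution of (2.2) satisfies $\angle(\tilde D\beta,e)\le1/16$.*

*Proof.* Let $Z$ be the supremum in (F1) for $T=L$, and let
$$Z'=\sup_{\tau\in\mathbb R,\,v\in L}\Big|\frac1n\sum_i\mathbf 1_{y_i\le\tau}\langle u_i,v\rangle-\gamma_\tau\langle e,v\rangle\Big|.$$
Symmetrize, condition on the samples, and order them by their labels. The supremum over $\tau$ is then bounded by a maximum over partial sums. Lévy's inequality gives $\mathbb EZ'\le4w/\sqrt n$.

For any fixed small $\kappa$, we may thus assume $Z\le\kappa$, $Z'\le\kappa\gamma$ and $\sigma_0\le\kappa$. Then every feasible $v=\tilde D\beta$ has norm at most $1/2+\kappa$, and both vectors $\pm(1/2-2\kappa)v_0$ are feasible. Comparing objective values shows that a maximizer satisfies $|\langle v,e\rangle|\ge1/2-4\kappa$. A sufficiently small $\kappa$ proves the claim. ∎

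**Lemma 5.4.** *For each $\kappa\in(0,1)$ there are $c_\kappa,C_\kappa>0$ with the following property. Let $\sigma_0/2<r\le\min\{c_\kappa,\gamma\}$, $100r\le\theta\le1/16$, and*
$$n\ge C_\kappa\sqrt{r/\theta}\;\frac{w^2}{\Delta^2J}.$$
*Let $\beta$ be fixed with $\angle(\tilde D\beta,e)\le\theta$, and let $\hat\beta$ be its refinement at scale $\theta$. With probability at least $1-\kappa(r/\theta)^{1/4}$, the vector $\tilde D\hat\beta$ satisfies the hypothesis (5.1), up to a sign change, with $S\le\kappa\theta^2\Delta/r$.*

*Proof.* Put $\delta=\frac\kappa4(r/\theta)^{1/4}$ and $\Pi=w/(\delta\sqrt{nJ})$. By increasing $C_\kappa$, we can ensure
$$\Pi\le\kappa'\Delta\sqrt{\theta/r}\le\sqrt{r\theta},\qquad \frac1{\delta\sqrt n}\le C\Pi\sqrt J,\tag{5.2}$$
with $\kappa'\le1$ as small as we wish.

Each step below fails with probability at most $\delta$, conditionally on the earlier batches. We write $o(1)$ for quantities that tend to zero with $r$, uniformly in everything except $\kappa$. Note that $k\Pi=o(1)$, and that Gaussian tails beyond $k$ are smaller than any power of $r$.

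*Step 1: Normalization.* Let $v=\tilde D\beta$ after (E1). The variable $n/\|v\|^2$ is chi-squared with $n$ degrees of freedom. By Markov's inequality,
$$\big|\|v\|^2-1\big|\le C\Pi\sqrt J.\tag{5.3}$$
After a sign change, $\langle v,e\rangle\in[0.99,1.01]$. The vector $v_\perp=v-\langle v,e\rangle e$ has norm at most $1.01\theta$.

Let $g=\langle u,e\rangle$ and $\bar t=t/\|t\|$. Then $g=\bar t\cos\phi+h\sin\phi$, where $h$ is a standard Gaussian independent of $t$, and
$$\tan\phi=\frac{(\|v_\perp\|^2+\theta^2)^{1/2}}{\langle v,e\rangle}\in[0.99\theta,1.5\theta].$$
In particular, $J_k(\phi)\ge J$. From $\mathbb E[\zeta g]=\theta\langle v,e\rangle$ and $\mathbb E[\zeta t]=\theta(\|v\|^2-1)$, we obtain $\lambda:=\mathbb E[\zeta h]\ge1/2$.

In the definition of $J_k(\phi)$ we may assume $\mathbb E[\chi\mid t]=0$, because centering preserves the class and does not decrease the objective. For such $\chi$, Gaussian regression of $\zeta$ on $(t,h)$ gives $\mathbb E[\zeta\chi]=\lambda\mathbb E[h\chi]$. Using $\lambda\chi$ as a test function, we find
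$$\sup_\chi\mathbb E[2\zeta\chi-\chi^2]\ge J/4.$$
Put $\bar\zeta=[\zeta]_k$. Since $|\bar\zeta-[\chi]_k|\le|\zeta-\chi|$ and $\mathbb E[\zeta^2-\bar\zeta^2]=o(J)$,
$$\sup_{|\chi|\le k}\mathbb E[2\bar\zeta\chi-\chi^2]\ge(1/4-o(1))J.\tag{5.4}$$
Here $\chi(\tau,\cdot)\in\mathcal S_k$ is still required.

*Step 2: The learned function.* Fix $\tau\in\mathbb R$, and let $\zeta_\tau=[\theta\ell-(\tau-\ell)/\theta]_k$. For $\chi\in\mathcal S_k$ with $|\chi|\le k$, define
$$G_\tau(\chi)=\mathbb E\big[\varphi_\theta(\tau-\ell)(2\zeta_\tau\chi(y)-\chi(y)^2)\big],\qquad V_\tau(\chi)=\mathbb E\big[\varphi_\theta(\tau-\ell)\chi(y)^2\big].$$
Step (E2) maximizes the empirical version $\hat G_\tau$. Let
$$R(\tau)=\sup_\chi\big(|\hat G_\tau(\chi)-G_\tau(\chi)|-\tfrac14V_\tau(\chi)\big)\ge0.$$

Put $\epsilon_n=\log(1/r)/n+r^7$. For a fixed function $U=U(\ell)\in[0,1]$, with probability at least $1-r^7$, all intervals $I$ satisfy
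$$\Big|\frac1n\sum_iU(\ell_i)\mathbf 1_{y_i\in I}-\mathbb E[U\mathbf 1_{y\in I}]\Big|\le C\Big(\sqrt{\epsilon_n\mathbb E[U\mathbf 1_{y\in I}]}+\epsilon_n\Big).\tag{5.5}$$
To see this, partition $\mathbb R$ into $O(r^{-7})$ points and open intervals, each open interval having $y$-probability at most $r^7$. Apply Bernstein's inequality and a union bound to the $O(r^{-14})$ unions of consecutive cells. Every interval lies between two such unions whose difference has probability at most $2r^7$.

Use (5.5) for $U=\theta\varphi_\theta(\tau-\ell)$ and for the positive and negative parts of $U\zeta_\tau/k$. Write $\chi=\sum_{j\le k}c_j\mathbf 1_{I_j}$ and $p_j=\mathbb E[\varphi_\theta(\tau-\ell)\mathbf 1_{y\in I_j}]$. Then
$$|\hat G_\tau(\chi)-G_\tau(\chi)|\le Ck\sum_j|c_j|\Big(\sqrt{p_j\epsilon_n/\theta}+\epsilon_n/\theta\Big)\le\tfrac14V_\tau(\chi)+Ck^3\epsilon_n/\theta.$$
Since $R(\tau)\le6k^2/\theta$ always holds, $\mathbb ER(\tau)\le Ck^3\epsilon_n/\theta$.

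For $|\tau|>k$, use instead $\mathbb ER(\tau)\le6k^2\,\mathbb E\varphi_\theta(\tau-\ell)$. The last expectation is the density of $t$, whose variance is at most $2$. Therefore
$$\mathbb E\int R(\tau)\,d\tau\le Ck^4\epsilon_n/\theta+Cr^5=o(\delta J).$$
For the last equality we used $k^4\le16r^{-1/2}$, the bound $1/(n\theta)\le C\delta^2rJ$ from (5.2), and $\delta J\ge c\kappa r^{17/4}$. We may thus assume $\int R\le J/100$.

Comparing $\psi_\tau=\psi(\tau,\cdot)$ with $\chi/2$ gives
$$G_\tau(\psi_\tau)+\tfrac14V_\tau(\psi_\tau)\ge G_\tau(\chi/2)-\tfrac1{16}V_\tau(\chi)-2R(\tau)\ge\tfrac12G_\tau(\chi)-2R(\tau).$$
Now let $\chi$ depend on $\tau$ and integrate. Since $\varphi_\theta(\cdot-\ell)$ is the conditional density of $t$ given $(\ell,y)$, inequality (5.4) yields
$$2\mathbb E[\bar\zeta\psi]\ge\tfrac34\|\psi\|^2+J/12.$$
It follows that $\|\psi\|\ge cJ$ and $\mathbb E[\bar\zeta\psi]\ge\frac14\sqrt J\|\psi\|$. As $\|\zeta-\bar\zeta\|=o(\sqrt J)$,
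$$b_\zeta:=\mathbb E[\zeta\psi]\ge\tfrac15\sqrt J\,\|\psi\|.\tag{5.6}$$

*Step 3: The two covariances.* For any centered Gaussian $Z$ of variance at most $2$,
$$\mathbb E[\psi^2Z^2]\le k^2\|\psi\|^2+k^2\mathbb E[Z^2\mathbf 1_{|Z|>k}]\le Ck^2\|\psi\|^2.\tag{5.7}$$
Put $b_\xi=\mathbb E[\xi\psi]$. By Markov's inequality, (5.2) and (5.6),
$$|\hat b_\zeta-b_\zeta|+|\hat b_\xi-b_\xi|\le Ck\Pi\,b_\zeta=o(b_\zeta).\tag{5.8}$$

*Step 4: The new labels.* Write $\psi=\lambda_1t+\lambda_2g+\psi_\perp$, with $\psi_\perp$ orthogonal to $t$ and $g$ in $L^2$. The conditional expectation of $(u,\xi)$ given $(t,g,y)$ is linear in $(t,g)$. Hence $\psi_\perp$ is orthogonal to every coordinate of $(u,\xi)$, and
$$b_\xi=\theta\lambda_1,\qquad b_\zeta=b_\xi(\|v\|^2-1)+\theta\lambda_2\langle v,e\rangle.$$
Since $|b_\xi|\le\|\psi\|$, inequalities (5.3) and (5.6) imply $\theta\lambda_2\langle v,e\rangle=(1+o(1))b_\zeta$.

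The label in (E4) satisfies
$$2\hat b_\zeta Y=\theta\lambda_2g+(b_\xi-\hat b_\xi)t+\theta\psi_\perp.$$
In the notation of Lemma 5.2, this means
$$v^*=ae+\frac{b_\xi-\hat b_\xi}{2\hat b_\zeta}\,v_\perp,\qquad \nu=\frac{\theta\big(\psi_\perp+(b_\xi-\hat b_\xi)\xi\big)}{2\hat b_\zeta},\qquad a=\frac{1+o(1)}{2\langle v,e\rangle}\in[\tfrac14,1].$$
The independence hypothesis holds with $E=\operatorname{span}\{e,v\}$. The variable $\psi-\psi_\perp$ is Gaussian with norm at most $\|\psi\|$. Thus (5.6)–(5.8) give
$$\|v^*-ae\|\le Ck\Pi\theta,\qquad\|\nu\|\le\frac{C\theta}{\sqrt J},\qquad\mathbb E[\nu^2\|P_Eu\|^2]\le\frac{Ck^2\theta^2}J.$$
Apply Lemma 5.2. Using $k\theta\le2\sqrt{\theta/r}$ and (5.2), we obtain
$$B\le C\Pi(1+k\theta)\le C\kappa'\theta\Delta/r,\qquad A\le C\theta\Pi+B^2.$$
Since $\Delta\le r$ and $\sigma_0\le\theta$, it follows that $S\le C\kappa'\theta^2\Delta/r$. Choose $\kappa'\le\kappa/C$. ∎

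*Proof of Theorem 2.2.* Fix a small numerical $\kappa$. Condition (2.3) implies $m\ge Cw^2/\gamma^2$, so Lemma 5.3 applies. Moreover, $n_j\ge\frac m6\sqrt{r/\theta_j}$, so every batch is large enough for Lemma 5.4.

Suppose that the input at scale $\theta_j$ has angle at most $\theta_j$ with $e$. On the event of Lemma 5.4, the output $\hat v$ satisfies, by Lemma 5.1,
$$\|\hat v-ae\|\le\theta_j/50+3\sqrt\kappa\,\theta_j\le\theta_j/13.$$
As $a\ge1/4$, its angle with $e$ is at most $2\pi\theta_j/13\le\theta_{j+1}$. The induction therefore continues. Its total failure probability is at most
$$0.005+\kappa\sum_{j\le j_*}(r/\theta_j)^{1/4}\le0.01.$$

At the last scale, $\theta_{j_*}<200r$, so $S\le C\kappa r\Delta$. The second part of Lemma 5.1 gives
$$\tan^2\angle(D\hat\beta,z_0)\le\sigma_0^2/4+r\Delta\le r^2.\qquad∎$$

### 5.3 Properties of the Modulus and Proof of Corollary 3.1

In the setting of Definition 2.1, let
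$$\bar H(\theta)^2=\mathbb E[(1+h^2)\,d_H(Q_t,Q_g)^2].$$
Define the *smoothed link* by $Q_a^\phi=\mathbb E\,Q_{a\cos\phi+h\sin\phi}$. Its moduli are denoted by $H_\phi$ and $\bar H_\phi$.

**Lemma 5.5.** *The following hold for every link and all $\theta,\phi\in(0,\pi/2]$.*

1. *$H(\theta)\ge\gamma\sin\theta$, and $H(\theta)\le2H(\phi)$ if $\theta\le2\phi$.*
2. *$\bar H(\theta)^2\le C(H(\theta)^2+\theta^4)$ if $\theta\le1/2$.*
3. *$J_\infty(\theta)\le8\bar H(\theta)^2$.*
4. *$H_\phi(\theta)\le\frac\theta{2\phi}\sqrt{J_\infty(\phi)}$ and $H(\theta)\le2H(\phi)+H_\phi(\theta)$.*

*Proof.* (1) We have $\gamma_\tau\sin\theta=\mathbb E[h\,(Q_g-Q_t)((-\infty,\tau])]$, and $d_H$ dominates the total variation distance. Cauchy–Schwarz gives the first claim.

For a standard Gaussian $G\in\mathbb R^3$, the quantity $\|d_H(Q_{\langle G,z\rangle},Q_{\langle G,z'\rangle})\|$ is a pseudometric on the unit sphere. Two points at angle $\theta\le2\phi$ are both at angle $\phi$ from some third point. The triangle inequality gives the second claim.

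(2) The variables $G=(g+t)/(2\cos\frac\theta2)$ and $G'=(g-t)/(2\sin\frac\theta2)$ are independent standard Gaussians, and $h=G\sin\frac\theta2+G'\cos\frac\theta2$. The density of $(t,g)$ at angle $\theta$, divided by that at angle $2\theta$, equals
$$2\cos\theta\,\exp\Big[\frac{G^2}2\Big(\frac{\cos^2(\theta/2)}{\cos^2\theta}-1\Big)-\frac{G'^2}2\Big(1-\frac{\sin^2(\theta/2)}{\sin^2\theta}\Big)\Big]\le2\exp\Big(\theta^2G^2-\frac{G'^2}4\Big).$$
On $\{|G|\le1/\theta\}$, the product of this ratio with $1+h^2$ is bounded. This event therefore contributes at most $CH(2\theta)^2\le4CH(\theta)^2$. Since $d_H^2\le2$, its complement contributes at most $C\theta^4$.

(3) Let $\psi=\mathbb E[h\mid t,y]$ and $g'=t\cos\theta+h'\sin\theta$, with $h'$ an independent copy of $h$. By Cauchy–Schwarz,
$$\|\psi\|^2=\mathbb E\Big[h\int\psi(t,\cdot)\,d(Q_g-Q_{g'})\Big]\le2\|\psi\|\,\big(\mathbb E[h^2d_H(Q_g,Q_{g'})^2]\big)^{1/2}.$$
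The triangle inequality through $Q_t$ bounds the last expectation by $2\bar H(\theta)^2$.

(4) With respect to the marginal law of $y$, the measure $Q_a^\phi$ has the positive density
$$p_a(y)=\mathbb E\big[\varphi_{\sin\phi}(g-a\cos\phi)/\varphi_1(g)\,\big|\,y\big].$$
The integrand and its derivative in $a$ are bounded in $g$, locally uniformly in $a$. Differentiation gives $\partial_a\log p_a(y)=\cot\phi\;\mathbb E[h\mid t=a,y]$, computed at angle $\phi$.

Along the path $a(\tau)=t\cos\tau+h\sin\tau$, $0\le\tau\le\theta$, position and velocity are independent standard Gaussians. So $\partial_\tau\sqrt{p_{a(\tau)}}$ has $L^2$-norm $\frac12\cot\phi\sqrt{J_\infty(\phi)}$. Minkowski's inequality proves the first bound.

Convexity of $d_H^2$ gives $\|d_H(Q_t,Q_t^\phi)\|\le H(\phi)$. The second bound follows from the triangle inequality. ∎

*Proof of Corollary 3.1.* The formula for $m^*$ combines Theorems 2.2 and 2.3. It remains to verify the hypothesis on $\underline J$.

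For a regular link and small $\theta$, Lemma 5.5(4) gives
$$3H(\theta)\le H(\lambda\theta)\le2H(\theta)+\tfrac\lambda2\sqrt{J_\infty(\theta)}.$$
For the remaining $\theta\le1$, use (2.1) and $H^2\le2$. Together with Lemma 5.5(1), this shows that $J_\infty(\theta)\ge c_fH(r)^2$ for all $\theta\in[r,1]$.

If the range is finite, then $J_k=J_\infty$ for small $r$. If the link is ordered, put $l=\lfloor(k-3)/4\rfloor$ and $\psi=\mathbb E[h\mid t,y]$. Where $2^{-l}\le|\psi|<2^l$, round $\psi$ towards zero to a signed power of two. Elsewhere, replace it by zero. The result has at most $4l+3$ steps in $y$. Since $\mathbb E\psi^4\le3$,
$$J_k(\theta)\ge\tfrac34\big(J_\infty(\theta)-4^{1-l}\big).$$
For small $r$ this is at least $\frac38J_\infty(\theta)$, because $J_\infty(\theta)\ge r^4/2$. ∎

### 5.4 Proof of Theorem 2.3

The laws $Q_a$ may be mutually singular, so we cannot rely on Kullback–Leibler divergences. We instead isolate the samples with a large likelihood ratio and use that each reveals at most one linear measurement.

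**Lemma 5.6.** *Let $\omega$ be uniform on the unit sphere of $\mathbb R^n$. Independently, let $(t_i,\xi_i)\sim\mathcal N(0,I_{1+n})$ for $i\le m$. For any link and any $b\in(0,\pi/2]$, draw $y_i\sim Q_{g_i}$, where $g_i=t_i\cos b+\langle\xi_i,\omega\rangle\sin b$. If $n\ge C$ and $m\bar H(b)^2\le cn$, then every estimator based on $(t_i,\xi_i,y_i)_{i\le m}$ satisfies*
$$\mathbb P(\|\hat\omega-\omega\|>1/4)\ge2/3.$$

*Proof.* We may assume that $\hat\omega$ is non-randomized. For fixed $(t,g)$, let $p_1,p_0$ be the densities of $Q_g,Q_t$ with respect to their sum. Put $A=\{p_1\le4p_0\}$ and $d_H=d_H(Q_t,Q_g)$. On $A^c$ we have $p_1\le4(\sqrt{p_1}-\sqrt{p_0})^2$, so $Q_g(A^c)\le4d_H^2$. Moreover,
$$\int_A\frac{p_1^2}{p_0}=\int_A\frac{(p_1-p_0)^2}{p_0}+1-2Q_g(A^c)+Q_t(A^c)\le1+9d_H^2.$$

Mark each sample by $\iota_i=\mathbf 1_{y_i\notin A}$, and let $T=\{i:\iota_i=1\}$. Let $\mathbb P$ be the joint law of all variables. Define a finite measure $\mathbb M$ by replacing the conditional law of each $(y_i,\iota_i)$ with
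$$Q_{t_i}\otimes\delta_0+Q_{g_i}|_{A^c}\otimes\delta_1.$$
The samples are independent given $\omega$. The preceding bounds therefore imply
$$\int d\mathbb M\le(1+4H(b)^2)^m,\qquad\int\Big(\frac{d\mathbb P}{d\mathbb M}\Big)^2d\mathbb M\le(1+13H(b)^2)^m.\tag{5.9}$$

Let $P_T$ be the projection onto $\operatorname{span}\{\xi_i:i\in T\}$, and let
$$\mathcal G=\{|T|\le n/100,\ \|P_T\omega\|\le1/5\}.$$
We claim that $\mathbb P(\mathcal G)\ge0.8$. With $h_i=\langle\xi_i,\omega\rangle$, the sum $\sum_{i\in T}(1+h_i^2)$ has mean at most $4m\bar H(b)^2$. It is thus at most $n/100$ with probability at least $0.9$.

Given $\omega$ and all $(t_i,h_i,y_i)$, the components of the $\xi_i$ orthogonal to $\omega$ are still independent standard Gaussians. By (F2), the matrix with rows $\xi_i$, $i\in T$, then has smallest singular value at least $\sqrt n/2$, with conditional probability at least $0.9$. In that case
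$$\|P_T\omega\|\le\frac{2}{\sqrt n}\Big(\sum_{i\in T}h_i^2\Big)^{1/2}\le\frac15,$$
which proves the claim.

Now work under $\mathbb M$, and fix $T$ and all $(t_i,\xi_i)$. The measure of the labels depends on $\omega$ only through $P_T\omega$. Given also the labels and $P_T\omega$, the vector $\omega-P_T\omega$ is therefore uniform on a sphere. On $\mathcal G$, this sphere has radius at least $1/2$ and lies in a space of dimension $n'\ge0.99n$. A ball of radius $1/4$ meets it in a cap of angular radius at most $\pi/6$. Such a cap has relative measure at most $\sin^{n'-1}(\pi/6)\le2^{-n/2}$.

Cauchy–Schwarz and (5.9) now give
$$\mathbb P\big(\mathcal G,\ \|\hat\omega-\omega\|\le1/4\big)^2\le2^{-n/2}\exp\big(17mH(b)^2\big)\le0.01.$$
The probability of success is thus at most $0.3$. ∎

*Proof of Theorem 2.3.* We combine Lemma 5.6 with the example of Section 1.2.

*Step 1: The models.* Put $\bar\sigma=0$ if $\sigma\le r$, and $\bar\sigma=\min\{\sigma,2r\}$ otherwise. If $\sigma<2r$, let $b=15(r^2-\bar\sigma^2/4)^{1/2}$, so that
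$$b^2\le450\,r(r-\sigma/2).\tag{5.10}$$
If $\sigma\ge2r$, let $b\in(0,r]$ be arbitrary. In all cases, $b\le15r$ and $\bar\sigma^2/4+b^2/200>r^2$. Set $n=\lfloor W^2/(4b^2)\rfloor$, which is large because $r$ is small.

Let $t,\nu_1,\nu_2\in\mathbb R$ and $\xi\in\mathbb R^n$ be independent standard Gaussians. For a unit vector $\omega$, put
$$x=(t+\bar\sigma\nu_1,\ t+\bar\sigma\nu_2,\ \xi),\qquad g=t\cos b+\langle\xi,\omega\rangle\sin b,\qquad y=f(g),$$
$$K=\{(\beta_1,\beta_2,\beta'):|\beta_1|+|\beta_2|\le1,\ \|\beta'\|\le b\}.$$
In model $(\omega,j)$, with $j\in\{1,2\}$, the noise variable is $\nu_j$ and the signal variables are $(t,\xi,\nu_{3-j})$. Thus $z_0=(z_\omega,0)$ with $z_\omega=(\cos b,\omega\sin b)$.

The choice $\beta_j=\cos b$, $\beta_{3-j}=0$, $\beta'=\omega\sin b$ represents $z_0$, so $\sigma_0\le\sigma$. Also $w\le2+b\sqrt n\le W$. The law of $x$ is the same in all these models, and the law of $(x,y)$ does not depend on $j$. We draw $\omega$ and $j$ uniformly and independently.

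*Step 2: The vector $\omega$ cannot be estimated.* Let $\bar t$ be $x_1+x_2$ normalized to unit variance. Given $x$, the index $g$ is Gaussian with variance $\sin^2\phi$ and mean $\cos\phi\,(\bar t\cos b'+\langle\xi,\omega\rangle\sin b')$, where
$$\sin\phi=\frac{\bar\sigma\cos b}{\sqrt{2+\bar\sigma^2}},\qquad\sin b'=\frac{\sin b}{\cos\phi}.$$
In particular $b'\le2b$. The difference $x_1-x_2$ carries no information. We are therefore in the setting of Lemma 5.6, with link $Q^\phi$ and angle $b'$.

We claim that
$$\bar H_\phi(b')^2\le Cb^2H(r)^2/r^2.$$
Since $r\le\gamma$, Lemma 5.5(1) gives $r^4\le CH(r)^2$. If $\bar\sigma=0$, then $\phi=0$ and $b'=15r$, and the claim follows from parts (1) and (2) of that lemma. Otherwise $\phi\asymp r$, and parts (2)–(4) give
$$\bar H_\phi(b')^2\le C\Big(\frac{b^2}{\phi^2}\big(H(\phi)^2+\phi^4\big)+b^4\Big).$$
Part (1) again yields the claim.

Lemma 5.6 thus applies whenever
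$$m\le c\,\frac{W^2r^2}{b^4H(r)^2}.\tag{5.11}$$
Given an estimator $\hat\beta$, let $\bar z=(\hat\beta_1+\hat\beta_2,\hat\beta')$ and $\alpha=\angle(\bar z,z_\omega)$. Let $\hat\omega$ minimize $\angle(\bar z,z_{\hat\omega})$. If $\alpha<b/10$, then $\|\hat\omega-\omega\|\sin b\le b/5$, and hence $\|\hat\omega-\omega\|\le1/4$. So, under (5.11), we have $\alpha\ge b/10$ with probability at least $2/3$.

*Step 3: The two errors add.* The index $j$ is independent of $\omega$ and the data. With probability at least $1/3$, we therefore have both $\alpha\ge b/10$ and $|\hat\beta_{3-j}|\ge|\hat\beta_1+\hat\beta_2|/2$.

Work on this event, and assume $\alpha<\pi/2$, since otherwise the error is infinite. The angle between $\bar z$ and the first coordinate axis is at most $\alpha+b\le11\alpha$. As $D\hat\beta=(\bar z,\bar\sigma\hat\beta_{3-j})$ and $\bar\sigma\le1/8$,
$$\tan^2\angle(D\hat\beta,z_0)=\tan^2\alpha+\frac{\bar\sigma^2\hat\beta_{3-j}^2}{\|\bar z\|^2\cos^2\alpha}\ge\alpha^2+\frac{\bar\sigma^2}4(1-121\alpha^2)\ge\frac{\bar\sigma^2}4+\frac{b^2}{200}>r^2.$$
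Under (5.11), every estimator thus fails with probability at least $1/3$ in some model. For $\sigma<2r$, inserting (5.10) gives the stated bound. For $\sigma\ge2r$, any given $m$ satisfies (5.11) once $b$ is small enough. ∎
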